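# Identification and Estimation of Random Coefficients from the Turning Points of a Structural Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what is lost when the outcome of a random coefficients model is not monotone in its nuisance error. We consider a scalar outcome, $d$ compactly supported coefficients, and a scalar error with known law. The primitives are real analytic, the outcome diverges in both tails of the error, and its turning points are nondegenerate. In this setting non-monotonicity is a source of information. The distribution of the coefficients is point identified if one suitably exposed turning point satisfies a rank condition. Under further rank, visibility and ordering conditions, the mixing operator has singular values of order $j^{-1/2}$ in every dimension. A density of smoothness $r$ can then be estimated with mean integrated squared error $n^{-r/(r+d)}$. With one coefficient and no instruments, the distribution function can be estimated with mean squared error $\log n/n$. Under a tail condition, satisfied by polynomial models with normal errors, these rates are minimax, while no model without turning points admits a polynomial rate for the density.

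**Keywords:** Nonlinear random coefficients, completeness, non-monotonicity, Abel equations, minimax rates.

## 1 Introduction

Economic outcomes often fail to be monotone in an unobserved state. Revenue rises and then falls with an unobserved price, and the payoff of an agent who makes optimization errors peaks when the error is zero. Hoderlein, Nesheim and Simoni (2015, henceforth HNS) allow for this. In their model,
$$C=\varphi(W,Z,\theta,\varepsilon),$$
the known function $\varphi$ may have $s$ monotone branches in the nuisance error $\varepsilon$. The density of the random coefficients $\theta$ solves an integral equation $f_{C|WZ}=Tf_{\theta|W}$, whose kernel is a sum over these branches.

HNS treat the branches as a complication to be accommodated. The points where branches meet fall in the null set excepted by their Assumption 2. We ask what these turning points, or *folds*, do to the inverse problem. The answer is that they can identify a model that is otherwise unidentified, and can make it only mildly ill-posed even when $\varepsilon$ is normal.

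We make three contributions, all for the analytic models of Assumption 1.

First, we obtain a new sufficient condition for completeness (Theorem 1). It requires that the height of one exposed fold, together with its gradient in $Z$, determine $\theta$ regularly at a single value of $Z$. The law of $\varepsilon$ may depend on $(Z,\theta)$ through any positive analytic density. If $\theta$ is scalar and $\partial_\theta\varphi\ne0$, the condition holds without instruments for $s=2$, $s=4$ and every odd $s\geq3$.

Second, under the stronger Assumption 2, we show that $T$ smooths by exactly $d/2$ derivatives (Theorem 2).

Third, we derive the resulting convergence rates (Theorem 3). Under a tail condition we show that they are optimal, and that no polynomial rate is possible if some direction in $\theta$ is seen by no fold (Theorem 4).

Our first result belongs to the literature on primitive conditions for completeness. Existing conditions use exponential families (Newey and Powell, 2003; Lemma 1 of HNS), location structure (Mattner, 1993; D'Haultfoeuille, 2011), series constructions (Andrews, 2017), or proximity to a complete family (Hu and Shiu, 2018). Closest is Hu, Schennach and Shiu (2017), who exploit the boundary of a compactly supported kernel. Our kernel may be positive on the whole line for every $\theta$, and several of its singularities may overlap.

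Our rates have classical special cases. The model $C=\theta+\varepsilon^2$ is a chi-squared deconvolution problem, for which polynomial rates are well understood (Fan, 1991). An inverse square root singularity also produces the rate $\sqrt{\log n/n}$ in Wicksell's problem (Groeneboom and Jongbloed, 1995). These are convolution or Volterra equations; see Webber (2023) for generalized Abel equations. We require neither structure. For comparison, Hoderlein, Klemelä and Mammen (2010) obtain $n^{-2r/(2r+2d-1)}$ in the linear model without a nuisance error. Gaillac and Gautier (2022) study that model with bounded regressors, and Escanciano (2020) shows that smooth kernels preclude regular estimation of distribution functions.

The proofs borrow from integral geometry. The rank condition is a Bolker condition, and the analysis of normal operators follows Guillemin and Sternberg (1977) and Beylkin (1984). Arguing from an extreme point of the support is the method of Boman and Quinto (1987), developed in generality by Mazzucchelli, Salo and Tzou (2023). Their support theorem concerns integrals over level sets of the unknown function's argument. Our operator also integrates over $\varepsilon$, and we prove the statement we need directly. Passing to the jump across a branch cut is a device familiar from nonlocal unique continuation (García-Ferrero and Rüland, 2020).

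## 2 A Roadmap

Let $\theta$ lie in a compact subinterval of $(0,1)$, and let $\varepsilon$ be standard normal, with distribution function $\Phi$, and independent of $\theta$. Define $g(\theta,v)$ by
$$(1-\theta)\Phi(g)+\theta\,\Phi(g-1)=\Phi(v).$$
The function $g$ is analytic, has positive derivatives in both arguments, and satisfies $v\le g\le v+1$. Consider
$$C=g(\theta,\varepsilon-\delta\varepsilon^3).\tag{2.1}$$

When $\delta=0$ the model is monotone. The distribution function of $C$ is then $(1-\mathbb E\theta)\Phi(c)+\mathbb E\theta\,\Phi(c-1)$, so only the mean of $\theta$ is identified.

When $\delta>0$ there are folds at $\varepsilon=\pm(3\delta)^{-1/2}$. Probability piles up at the height of each fold, where the density of $C$ given $\theta$ has an inverse square root singularity. Both heights increase with $\theta$, so each type leaves a sharp mark at its own location. Our results show that, for every $\delta>0$, the whole distribution of $\theta$ is identified. If $\theta$ has a bounded density, its distribution function is estimable with mean squared error $O(\log n/n)$. The constant deteriorates as $\delta\to0$, since the folds are then rarely reached.

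The difficulty is that the marks are superimposed on a smooth background and on the marks of other folds, and these could cancel. To prove identification, we use analyticity to isolate one fold near an extreme point of the support. To obtain rates, we remove the other folds in a finite number of steps.

Any model can be made monotone by a quantile transformation of its error, but the transformed function is then no longer smooth. The distinction drawn here is therefore one among models with smooth primitives.

Section 3 states the model, Section 4 treats identification, and Section 5 treats estimation. Proofs are in Appendix A.

## 3 The structural model

We suppress $W$. The identification results apply conditionally on each value of $W$, while the estimation results concern a sample from one such population.

Let $\Theta\subset\mathbb R^d$ be compact with nonempty interior, and let $\mathcal Z\subset\mathbb R^l$ be bounded and open. We allow $l=0$, in which case references to $z$ are void. Let $U=\mathcal Z^+\times\Theta^+$ be a product of connected open neighborhoods of $\overline{\mathcal Z}$ and $\Theta$. The outcome is $C=\varphi(Z,\theta,\varepsilon)$ with $\theta\in\Theta$, and $\varepsilon$ has the known conditional density $p(\varepsilon;z,\theta)$.

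**Assumption 1.**

*(i) The functions $\varphi$ and $p$ are real analytic on $U\times\mathbb R$, and $p>0$.*

*(ii) $|\varphi|\to\infty$ as $|\varepsilon|\to\infty$, uniformly on compact subsets of $U$.*

*(iii) The zeros of $\partial_\varepsilon\varphi$ are given by continuous functions $\varepsilon_1<\dots<\varepsilon_{s-1}$ on $U$, and $\partial_\varepsilon^2\varphi\neq0$ at each of them.*

*(iv) $Z$ is independent of $\theta$, takes values in $\mathcal Z$, and has a density bounded away from zero and infinity there.*

The *height* of fold $j$ is $c_j(z,\theta)=\varphi(z,\theta,\varepsilon_j(z,\theta))$, which is analytic. Put
$$J_j(z,\theta)=\big(c_j(z,\theta),\nabla_zc_j(z,\theta)\big).$$
By the envelope theorem, the first derivatives of $c_j$ are those of $\varphi$ evaluated at the fold. We fix a bounded open interval $I$ containing $c_j(\overline{\mathcal Z}\times\Theta)$ for all $j$.

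As in Theorem 1 of HNS, a distribution $\mu$ of $\theta$ generates the conditional density
$$T\mu(c,z)=\int k(c,z,\theta)\,d\mu(\theta),\qquad k(c,z,\theta)=\sum_{\varepsilon:\ \varphi(z,\theta,\varepsilon)=c}\frac{p}{|\partial_\varepsilon\varphi|}.$$

Let $\sigma_j$ be the sign of $\partial_\varepsilon^2\varphi$ at fold $j$. Near the fold,
$$y=(\varepsilon-\varepsilon_j)\{\sigma_j(\varphi-c_j)/(\varepsilon-\varepsilon_j)^2\}^{1/2}$$
is an analytic coordinate in which $\varphi=c_j+\sigma_jy^2$. The density $q_j(y,z,\theta)$ of $y$ is positive and analytic. Define the analytic function $b_j$ by $2b_j(y^2,z,\theta)=q_j(y,z,\theta)+q_j(-y,z,\theta)$. The solutions of $\varphi=c$ near the fold contribute
$$b_j(u_j,z,\theta)\,(u_j)_+^{-1/2},\qquad u_j=\sigma_j(c-c_j),\tag{3.1}$$
to $k$, where $u_+^{-1/2}=u^{-1/2}1\{u>0\}$. Solutions away from the folds are regular, stay bounded by (ii), and contribute analytic terms. Thus, on compact sets,
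$$k=k_0+\sum_{j=1}^{s-1}\omega(u_j)\,b_j(u_j,z,\theta)\,(u_j)_+^{-1/2},\tag{3.2}$$
where $k_0$ is smooth and $\omega$ is a smooth cutoff with small support, equal to one near zero.

Assumption 6 of HNS requires a weighted integral of $p^2/|\partial_\varepsilon\varphi|$ to be finite. With positive continuous weights, this integral diverges at a fold. Their compactness condition therefore excludes the non-monotone models studied here.

## 4 Identification of the distribution of the coefficients

**Definition.** *Fold $j$ is **exposed** if one of the following holds:*

*(a) throughout $U$, its height is strictly above all other heights, or strictly below all of them;*

*(b) $s$ is odd and $j\in\{1,s-1\}$.*

An exposed fold exists for every odd $s\geq3$. It also exists for $s=2$, and for $s=4$, where the middle fold satisfies (a). We index a chosen exposed fold by $*$.

**Theorem 1.** *Let Assumption 1 hold and let fold $*$ be exposed. Suppose that, for some $z_0\in\mathcal Z$, the map $\theta\mapsto J_*(z_0,\theta)$ is one-to-one on $\Theta$ and its Jacobian has rank $d$ at every point of $\Theta$. If $\mu$ is a finite signed measure on $\Theta$ and $T\mu=0$ a.e. on $I\times\mathcal Z$, then $\mu=0$.*

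The identified set $\Lambda$ of HNS is therefore a singleton. The distribution of $\theta$ need not have a density, and $\mathcal Z$ may be arbitrarily small.

**Corollary 1.** *Let Assumption 1 hold with $d=1$, $l=0$ and $\partial_\theta\varphi\neq0$ everywhere. If $s\in\{2,4\}$, or if $s\ge3$ is odd, then the distribution of $\theta$ is point identified.*

Indeed, $c_*'=\partial_\theta\varphi$ never vanishes on the interval $\Theta^+$. Model (2.1) shows that the conclusion fails for $s=1$. For even $s\geq6$, the conclusion holds when some fold satisfies (a); we do not settle the remaining case.

The rank condition cannot be dropped. In $C=(\theta+\varepsilon)^2$, with standard normal $\varepsilon$ and $\Theta=[-1,1]$, the fold has constant height, and $\theta$ cannot be distinguished from $-\theta$. Here each branch has the exponential form in Lemma 1 of HNS, with $\tau_i=\pm\sqrt c$. The version of that lemma for bounded $\Theta$ therefore needs a condition preventing cancellation between branches.

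**Example 1 (Optimization errors).** A firm's payoff from action $x$ at price $Z$ is $(\theta_1-Z)x-\theta_2x^2/2$, where $\theta_1>Z$ and $\theta_2>0$ on $U$. It aims at $x^*=(\theta_1-Z)/\theta_2$ but plays $x^*+\varepsilon$. Only the price and the payoff are observed:
$$C=\frac{(\theta_1-Z)^2}{2\theta_2}-\frac{\theta_2}{2}\varepsilon^2 .$$
The height of the fold is the profit function, and Hotelling's lemma gives $J_*=(c_*,-x^*)$. This map has the smooth inverse $\theta_1=z+2c_*/x^*$, $\theta_2=2c_*/(x^*)^2$. Hence the joint distribution of $(\theta_1,\theta_2)$ is identified from any interval of prices. This holds for every known positive analytic error density, including those that depend on type and price.

## 5 Estimation

Write $\|\cdot\|_a$ for the norm of the Sobolev space $H^a(\mathbb R^d)$, and extend functions on $\Theta$ by zero. We regard $T$ as an operator from $L^2(\Theta)$ to $L^2(I\times\mathcal Z)$, and write $\|\cdot\|$ for both norms. This corresponds to the weights $\pi_\theta=1$ and $\pi_{cz}=1_{I\times\mathcal Z}$ in HNS. The letter $K$ denotes constants whose values may change.

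### 5.1 The degree of ill-posedness

**Assumption 2.** *Fold $*$ is exposed, and the following hold.*

*(i) (Rank.) For every $j$ and $z\in\mathcal Z^+$, the map $J_j(z,\cdot)$ is one-to-one on $\Theta^+$ with Jacobian of rank $d$, and $\nabla_\theta c_j\ne0$.*

*(ii) (Visibility.) For every $\theta\in\Theta^+$ and $\xi\neq0$, there is $z\in\mathcal Z$ such that $\nabla_\theta c_*(z,\theta)$ is a multiple of $\xi$.*

*(iii) (Ordering.) There is a continuous function $L$ on $\Theta^+$ such that $J_j(z,\theta')=J_*(z,\theta)$ with $j\ne*$ implies $L(\theta')>L(\theta)$.*

Part (iii) is void when $s=2$. When $d=1$, $l=0$ and $\partial_\theta\varphi\ne0$, the whole assumption holds, with $L=\pm\theta$, as soon as one fold satisfies (a). This covers $s=2,3,4$, and hence model (2.1).

**Example 2.** Let $l=d\geq2$ and $C=Z'\theta+\varsigma(\theta)(\varepsilon^3-3\varepsilon)$, with $\varepsilon$ standard normal. Suppose that $\mathcal Z=\{R<|z|<2R\}$, and that $\varsigma$ is positive and analytic with $2|\nabla\varsigma|<R$. Then $J_j=(z'\theta\pm2\varsigma(\theta),\theta)$. The gradient $z\pm2\nabla\varsigma$ is nonzero and takes every direction, and the two maps $J_j$ never share a value. Assumption 2 therefore holds on a small enough $U$.

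**Theorem 2.** *Under Assumptions 1 and 2,*
$$K^{-1}\|h\|_{-d/2}\le\|Th\|\le K\|h\|_{-d/2}\qquad\text{for all }h\in L^2(\Theta).\tag{5.1}$$
*Consequently $T$ is compact, its singular values satisfy $\lambda_j\asymp j^{-1/2}$, and the range of $(T^*T)^{1/2}$ consists of the restrictions to $\Theta$ of functions in $H^{d/2}(\mathbb R^d)$.*

Thus $T$ just fails to be Hilbert–Schmidt, whatever the dimension and the error density. The source condition in Assumption 8 of HNS, with $\phi(t)=t^{1/2}$, becomes ordinary Sobolev smoothness.

### 5.2 Rates of convergence

We observe i.i.d. pairs $(C_i,Z_i)$, $i\leq n$. The density of $Z$ is unknown. Let $\mathcal F_r$ be the set of densities supported in $\Theta$ with $\|f\|_r\le M$ and $\sup f\le M$, where $M$ is a sufficiently large constant.

Take a compactly supported orthonormal wavelet basis of regularity exceeding $\max(r,d)$. For $m$ a large power of two, let $V_m$ be the span of the scaling functions at scale $1/m$ whose supports meet $\Theta$. Our estimator has two steps, like the first estimator of HNS, but its first step is a Galerkin estimator (cf. Cohen, Hoffmann and Reiss, 2004).

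*First step.* Let $\tilde f$ minimize
$$\frac1n\sum_{i=1}^n\Big[\int_I Th(c,Z_i)^2\,dc-2\cdot1_I(C_i)\,Th(C_i,Z_i)\Big]$$
over $h\in V_m$. Set $\tilde f=0$ if there is no unique minimizer.

*Second step.* Let $\hat f$ be the $L^2$ projection of $\tilde f$ onto the densities on $\Theta$ that are bounded by $M$.

The next assumption is used only for lower bounds.

**Assumption 3.** *For every multi-index $\alpha$,*
$$\sup_{z\in\mathcal Z}\int_{\mathbb R\setminus I}\sup_{\theta\in\Theta}|\partial_\theta^\alpha k(c,z,\theta)|\,dc<\infty .$$

It holds when $\varphi$ is a polynomial in $\varepsilon$ with nonvanishing leading coefficient and $p$ is normal. In that case the solutions of $\varphi=c$ and their derivatives grow polynomially in $c$, while $p$ and its derivatives decay faster than any power.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) If $r>0$ and $m\asymp n^{1/(2r+2d)}$, then $\sup_{f\in\mathcal F_r}\mathbb E\|\hat f-f\|^2\le Kn^{-r/(r+d)}$.*

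*(ii) If $d=1$, $l=0$, $r\geq0$ and $m\asymp n$, then*
$$\sup_t\sup_{f\in\mathcal F_r}\mathbb E\Big(\int_{-\infty}^t(\tilde f-f)\Big)^2\le K\frac{\log n}{n}.$$

*(iii) If Assumption 3 also holds, no estimator improves on the order in (i). Nor does any estimator improve on the order in (ii) at any fixed interior point $t$ of $\Theta$.*

Part (ii) needs only a bounded density. The next result shows that the folds are responsible for these rates.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $r>0$. Suppose that there are an interior point $\theta_0$ of $\Theta$ and a vector $\xi\ne0$ such that no $\nabla_\theta c_j(z,\theta_0)$, for $z\in\overline{\mathcal Z}$ and $1\le j<s$, is a multiple of $\xi$. This is automatic when $s=1$. Then, for every $\kappa>0$,*
$$n^\kappa\inf_{\check f}\sup_{f\in\mathcal F_r}\mathbb E\|\check f-f\|^2\to\infty,$$
*where the infimum is over all estimators.*

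**Example 1 (Continued).** Here $\nabla_\theta c_*=x^*(1,-x^*/2)$ is never a multiple of $(0,1)$. With normal errors, the joint density is identified but cannot be estimated at a polynomial rate over $\mathcal F_r$. Example 2, in contrast, has minimax rate $n^{-r/(r+d)}$.

## A Proofs

### A.1 Proof of Theorem 1

Suppose that $\mu\ne0$, and let $S$ be its support. The measure $T\mu(c,z)\,dc$ is weakly continuous in $z$, so it vanishes on $I$ for every $z\in\mathcal Z$.

By changing the signs of $\varphi$ and $\varepsilon$, we reduce to two cases.

- In case (a), fold $*$ is a local maximum and is strictly the highest fold.
- In case (b), it is the last fold and a local minimum, and $\varphi\to\pm\infty$ as $\varepsilon\to\pm\infty$.

We drop the index $*$ from $q$ and $b$.

**Step 1: An extreme point.** By compactness, the rank and injectivity conditions persist for $z$ near $z_0$. The function $\bar c(z)=\max_{\theta\in S}c_*(z,\theta)$ is locally Lipschitz, so it is differentiable at some such $z$, which we take as the origin. Every maximizer $\theta$ at $z=0$ satisfies $J_*(0,\theta)=(\bar c(0),\nabla\bar c(0))$. Hence there is only one maximizer, $\theta_0$.

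Subtract the function $c_*(z,\theta_0)$ from the outcome. We may then assume that
$$c_*(z,\theta_0)=0\ \text{ for all }z,\qquad c_*(0,\theta)<0\ \text{ on }S\setminus\{\theta_0\}.$$
Choose $d$ components of $J_*(0,\cdot)$ that form local coordinates $x$ near $\theta_0$. Then $x(\theta_0)=0$.

Fix $u_0>0$ and then $\rho>0$ so small that the following hold.

- The functions $c_*$ and $q$ extend holomorphically to a neighborhood of $\{|y|^2\le2u_0,\ |z|_\infty\le2\rho,\ |x|_\infty\le2\rho\}$, with $q(0,z,x)\ne0$ there.
- At real points of this set, $y$ is a valid coordinate and $|c_*|\le u_0/4$. In case (a), all other heights are below $-u_0$.

Put $\varrho=\rho/3$ and $B=\{|x|_\infty\le\varrho/8\}$. Choose $\delta\in(0,u_0/8)$ such that $c_*(0,\cdot)\le-4\delta$ on $S\setminus B$, and such that $(-2\delta,2\delta)$ lies in the shifted window $I$ for small $z$. For real $z$ close enough to zero,
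$$0\le\bar c(z)\le\delta,\qquad c_*(z,\cdot)\le-3\delta\ \text{ on }S\setminus B.$$

**Step 2: Isolating the fold.** Let $\beta(u,z,\theta)$ equal $b(u,z,\theta)$ in case (a) and $b(-u,z,\theta)$ in case (b). We claim that, for these $z$,
$$\int_B\beta(c_*-c,z,\theta)\,(c_*-c)_+^{-1/2}\,d\mu(\theta)=0\qquad\text{for a.e. }c>-\delta.\tag{A.1}$$
This is trivial for $c>\bar c(z)$.

In case (a), formula (3.1) shows that on $(-2\delta,2\delta)$ the function $T\mu$ equals the left side of (A.1) plus an analytic function $H(c)$. For $c>\bar c(z)$, both $T\mu$ and the left side of (A.1) vanish. Hence $H\equiv0$, which proves the claim.

In case (b), let $k_+$ be the contribution of the last branch to $k$. It is analytic on $\{c>c_*\}$. Above all fold heights it is the only contribution, and $I$ contains an interval of such values. By analytic continuation, $\int k_+\,d\mu=0$ for all $c>\bar c(z)$. On $(\bar c(z),2\delta)$ this reads
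$$\int_B\frac{q(\sqrt{c-c_*},z,\theta)}{2\sqrt{c-c_*}}\,d\mu(\theta)+H(c)=0,$$
where $H=\int_{S\setminus B}k_+\,d\mu$ is holomorphic in a thin rectangle around $[-2\delta,2\delta]$. With the principal square root, the identity extends to this rectangle slit along $(-\infty,\bar c(z)]$.

Now subtract the boundary value from below from the boundary value from above. Both exist in $L^1_{\rm loc}$ by dominated convergence. The function $H$ drops out, and so does every $\theta$ with $c_*<c$. For $u=c_*-c>0$, the jump of the integrand is
$$\frac{q(i\sqrt u)+q(-i\sqrt u)}{2i\sqrt u}=-i\,b(-u)\,u^{-1/2}.$$
This proves (A.1).

**Step 3: A small Laplace transform.** For $|t|\ge1$ and $|\arg t|\le\pi/4$, define
$$A(t,z,x)=\sqrt{t/\pi}\int_0^{u_0}e^{-tu}u^{-1/2}\beta(u,z,x)\,du,\qquad F(t,z)=\int_Be^{tc_*(z,x)}A(t,z,x)\,d\mu .$$
Uniformly on the complex polydisc of Step 1, $A=q(0,z,x)+O(1/|t|)$.

For small real $z$, substitute $c=c_*-u$ in $F$. The part with $c>-\delta$ vanishes by (A.1), so
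$$|F(t,z)|\le K|t|^{1/2}e^{-\delta\operatorname{Re}t}.$$
For complex $z$ with $|z|_\infty\le\eta_1$, we have $|F|\le Ke^{K\eta_1|t|}$, because $c_*(0,\cdot)\le0$ on $S$.

We apply the two-constants theorem in each coordinate of $z$. A holomorphic function bounded by $M_1$ on a polydisc, and by $M_0\leq M_1$ on its real points, is bounded by $M_0^\gamma M_1^{1-\gamma}$ on the polydisc of half the radius. Here $\gamma>0$ depends only on $l$. Taking $\eta_1$ small gives $\delta_1>0$ such that
$$|F(t,z)|\le Ke^{-\delta_1|t|}\qquad\text{for complex }z\text{ with }|z|_\infty\le\eta_1/2.\tag{A.2}$$

**Step 4: All moments are small.** Regard $tc_*(z,x)$ as a function of the $1+l$ variables $(t,tz)$. Its gradient in these variables is
$$(c_*-z'\nabla_zc_*,\ \nabla_zc_*)=J_*(0,x)+O(|z|).$$
Let $\tau$ be large and real, and let $\zeta\in\mathbb C^d$. Starting from $(t,tz)=(\tau,0)$, add $\zeta$ to the $d$ entries corresponding to the components chosen as coordinates. Denote the resulting values of $tc_*$, $A$ and $F$ by $\Gamma(\zeta,x)$, $A_\tau(\zeta,x)$ and $F_\tau(\zeta)$.

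In this step $|\cdot|$ is the $\ell^1$ norm. Put $a(x)=q(0,0,x)$ and $d\nu=a1_B\,d\mu$. For small $\eta>0$, for $|\zeta|\le2\eta\tau$, and for complex $|x|_\infty\le2\rho$,
$$\nabla_\zeta\Gamma=x+O(\eta),\qquad A_\tau/a=1+O(\eta+1/\tau),\qquad|F_\tau(\zeta)|\le Ke^{-\delta_1\tau/2},\tag{A.3}$$
with constants independent of $\eta$ and $\tau$. Since $\Gamma(0,x)\le0$ on the support of $\nu$, for small $\eta$ we also have
$$\operatorname{Re}\Gamma(\zeta,x)\le\varrho|\zeta|/4\quad\text{on the support of }\nu.\tag{A.4}$$

For a power series $g=\sum g_\alpha x^\alpha$, let $[g]=\sum|g_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative, and $[g]\le2^d\sup_{|x|_\infty\le2\rho}|g|$. Define
$$Y(\zeta)=\sup_\alpha\rho^{-|\alpha|}\Big|\int x^\alpha e^{\Gamma(\zeta,x)}d\nu\Big|,\qquad Y^*=\sup_{|\zeta|\le2\eta\tau}e^{-\varrho|\zeta|/2}\,Y(\zeta).$$
Then $|\int ge^{\Gamma(\zeta,\cdot)}d\nu|\le[g]\,Y(\zeta)$. By (A.4), $Y(\zeta)\le Ke^{\varrho|\zeta|/4}$. Hence $Y^*$ is finite, and points with $|\zeta|>\eta\tau$ contribute at most $Ke^{-\varrho\eta\tau/4}$ to it.

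Let $|\zeta|\le\eta\tau$. Apply Cauchy's inequality to $v\mapsto\int e^{\Gamma(\zeta,x)+v'x}d\nu$ on the torus $|v_i|=2\alpha_i/\rho$. Since $\alpha_i!\le\alpha_i^{\alpha_i}$ and $2^{-|\alpha|}\le e^{-\varrho|v|}$ there,
$$Y(\zeta)\le\sup_{v\in\mathbb C^d}e^{-\varrho|v|}\Big|\int e^{\Gamma(\zeta,x)+v'x}d\nu\Big|.\tag{A.5}$$
After multiplication by $e^{-\varrho|\zeta|/2}$, the terms with $|v|>\eta\tau$ are at most $Ke^{-\varrho\eta\tau/4}$, by (A.4).

For $|v|\le\eta\tau$, (A.3) gives
$$\Gamma(\zeta,x)+v'x=\Gamma(\zeta+v,x)+R(x),\qquad[R]\le K\eta|v|.$$
Therefore $e^R=A_\tau(\zeta+v,\cdot)/a+g$, where
$$[g]\le K\eta|v|e^{K\eta|v|}+K(\eta+1/\tau).$$
The integral in (A.5) is thus bounded by
$$|F_\tau(\zeta+v)|+[g]\,Y^*e^{\varrho(|\zeta|+|v|)/2}.$$
Fix $\eta$ so small that $[g]e^{-\varrho|v|/2}\le1/2$ for all such $v$ and all large $\tau$. Collecting the bounds gives $Y^*\le Ke^{-\delta_2\tau}+Y^*/2$ for some $\delta_2>0$. In particular, for every $\alpha$,
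$$\int x^\alpha e^{\tau c_*(0,x)}d\nu=O(e^{-\delta_2\tau})\qquad\text{as }\tau\to+\infty.\tag{A.6}$$

**Step 5: Conclusion.** Let $\nu_\alpha$ be the image of $x^\alpha\nu$ under $c_*(0,\cdot)$, restricted to $(-\delta_2,0]$. The function $\int e^{\tau(c+\delta_2)}d\nu_\alpha(c)$ is entire and of exponential type. It is bounded on the closed left half-plane and, by (A.6), on the positive axis. By the Phragmén–Lindelöf and Liouville theorems it is constant. It tends to zero as $\tau\to-\infty$, so $\nu_\alpha=0$.

As this holds for every $\alpha$, the Weierstrass theorem shows that $\nu$ vanishes on $\{c_*(0,\cdot)>-\delta_2\}$. This set contains a neighborhood of $\theta_0$, and $a\neq0$. This contradicts $\theta_0\in S$. ∎

### A.2 Proof of Theorem 2

We prove (5.1) for functions supported in a compact neighborhood $\Theta'\subset\Theta^+$ of $\Theta$, chosen so small that all its fold heights lie in $I$. Write $T=T_0+\sum_jT_j$ according to (3.2), with $\omega$ narrow enough that the kernels of the $T_j$ are supported in $c\in I$. The operator $T_0$ is smoothing. For $j\geq1$, both $T_j$ and $T_j^*$ preserve smoothness; for $T_j$, use $c_j$ as a coordinate.

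**Step 1: Normal operators.** The Fourier transform in $c$ of the kernel of $T_j$ is $e^{-i\tau c_j}a_j(\tau,z,\theta)$. Here $a_j$ is a classical symbol of order $-1/2$, with
$$|a_j|^2=\pi b_j(0,z,\theta)^2|\tau|^{-1}+O(|\tau|^{-2}).$$
For real $\chi\in C_c^\infty(\mathcal Z^+)$, the operator $T_j^*\chi^2T_i$ has kernel
$$\frac1{2\pi}\iint e^{\mathrm i\tau(c_j(z,\theta)-c_i(z,\theta'))}\,\overline{a_j(\tau,z,\theta)}\,a_i(\tau,z,\theta')\,\chi(z)^2\,d\tau\,dz .$$
Integration by parts in $(\tau,z)$ shows that this kernel is smooth near any $(\theta,\theta')$ such that
$$J_j(z,\theta)\ne J_i(z,\theta')\quad\text{for all }z\in\operatorname{supp}\chi.\tag{A.7}$$

For $i=j$, Assumption 2(i) gives (A.7) off the diagonal. Near the diagonal, write the phase as $\tau G(z,\theta,\theta')'(\theta-\theta')$, where $G=\nabla_\theta c_j$ on the diagonal. By Assumption 2(i), the map $(\tau,z)\mapsto\xi=\tau G$ is a submersion for $\tau\neq0$, and $|\xi|\asymp|\tau|$. Integrating over its fibers gives, by homogeneity, an amplitude of order $-1-(d-1)=-d$ in $\xi$.

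Hence $P_j=T_j^*\chi^2T_j$ is a pseudodifferential operator of order $-d$. Its principal symbol is nonnegative. It is positive at $(\theta,\xi)$ whenever $\nabla_\theta c_j(z,\theta)$ is parallel to $\xi$ for some $z$ with $\chi(z)\ne0$.

It follows that $\|\chi T_jh\|^2=\langle P_jh,h\rangle\le K\|h\|_{-d/2}^2$. Taking $\chi=1$ on $\overline{\mathcal Z}$ proves the upper bound in (5.1). By duality, $T_j^*\chi$ maps $L^2$ into $H^{d/2}_{\rm loc}$.

**Step 2: Removing the other folds.** Submersions are open maps. By Assumption 2(ii) and compactness, we can therefore choose $\chi\in C_c^\infty(\mathcal Z)$ such that $P_*$ is elliptic near $\Theta'$. By Assumption 2(iii) and compactness, there is $\kappa>0$ such that, near $\Theta'$, condition (A.7) holds for the pair $(*,j)$, $j\ne*$, whenever $L(\theta')<L(\theta)+\kappa$.

Take a finite smooth partition of unity $(\psi_i)$ near $\Theta'$. Take also cutoffs $\tilde\psi_i$ equal to one near $\operatorname{supp}\psi_i$, with $L$ oscillating by less than $\kappa/4$ on each $\operatorname{supp}\tilde\psi_i$. Number them in decreasing order of $\max_{\operatorname{supp}\psi_i}L$. For $j\ne*$, the operator $\tilde\psi_iT_*^*\chi^2T_j\psi_{i'}$ is then smoothing when $i'\ge i$. By Step 1, it is always bounded from $H^{-d/2}$ to $H^{d/2}$. Thus, up to a smoothing operator applied to $h$,
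$$\tilde\psi_iP_*h=\tilde\psi_iT_*^*\chi^2Th-\sum_{i'<i}\sum_{j\ne*}\tilde\psi_iT_*^*\chi^2T_j\psi_{i'}h.\tag{A.8}$$
The local elliptic estimate for $P_*$ yields
$$\|\psi_ih\|_{-d/2}\le K\Big(\|Th\|+\sum_{i'<i}\|\psi_{i'}h\|_{-d/2}+\|h\|_{-d}\Big).$$
Induction on $i$ gives, for all $h\in H^{-d/2}$ supported in $\Theta'$,
$$\|h\|_{-d/2}\le K(\|Th\|+\|h\|_{-d}).\tag{A.9}$$

**Step 3: Removing the remainder.** Suppose that the lower bound in (5.1) fails. Then there are $h_n$ with $\|h_n\|_{-d/2}=1$ and $\|Th_n\|\to0$. A subsequence converges in $H^{-d}$ by compact embedding, and hence in $H^{-d/2}$ by (A.9). Its limit $h\ne0$ satisfies $Th=0$. Elliptic regularity and induction in (A.8) show that every $\psi_ih$ is smooth. Theorem 1, applied on $\Theta'$, then gives $h=0$, a contradiction.

By (5.1) and the min-max principle, the singular values of $T$ are comparable to those of the embedding $L^2(\Theta)\to H^{-d/2}(\mathbb R^d)$. Since $\Theta$ lies between two cubes, these are of order $j^{-1/2}$.

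Finally, $f$ belongs to $\mathcal R((T^*T)^{1/2})=\mathcal R(T^*)$ if and only if $|\langle f,h\rangle|\le K\|Th\|$ for all $h\in L^2(\Theta)$. By (5.1) and the Hahn–Banach theorem, this means that $f$ extends to an element of $H^{d/2}$. ∎

### A.3 Proof of Theorem 3

**Part (i).** Put $\langle g,h\rangle_T=\mathbb E\int_ITg(c,Z)\,Th(c,Z)\,dc$. For large $m$, the elements of $V_m$ are supported in $\Theta'$, where $\|h\|_T\asymp\|h\|_{-d/2}$. Let $P_m$ be the wavelet projection at scale $1/m$, and let $f_m=P_mf\in V_m$. The standard wavelet inequalities give
$$\|h\|\le Km^{d/2}\|h\|_T\ \ (h\in V_m),\qquad\|f-f_m\|\le Km^{-r},\qquad\|f-f_m\|_T\le Km^{-r-d/2}.\tag{A.10}$$

We have $\int k\,dc=1$. By (3.2) and $\nabla_\theta c_j\neq0$, we also have $\int_{\Theta'}k\,d\theta\le K$ on $I\times\mathcal Z$. Hence $Tf\le K$ there, and Schur's test gives
$$\sup_z\int_ITh(c,z)^2\,dc\le K\|h\|^2.\tag{A.11}$$

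Let $e_1,\dots,e_N$ be a $\langle\cdot,\cdot\rangle_T$-orthonormal basis of $V_m$, so that $N\le Km^d$. Let $G_z$ be the matrix with entries $\int_ITe_j(c,z)Te_{j'}(c,z)\,dc$, and let $\hat G=n^{-1}\sum_iG_{Z_i}$. Then $\mathbb EG_Z=\mathrm{Id}$, and $\|G_z\|_{\rm op}\le Km^d$ by (A.10) and (A.11). In the Frobenius norm,
$$\mathbb E\|\hat G-\mathrm{Id}\|_F^2\le n^{-1}\,\mathbb E\operatorname{tr}G_Z^2\le Km^{2d}/n.$$
So the event $\mathcal E=\{\|\hat G-\mathrm{Id}\|_{\rm op}\le1/2\}$ fails with probability at most $Km^{2d}/n$.

On $\mathcal E$, the coefficient vector of $\tilde f-f_m$ is $\hat G^{-1}X$, where
$$X_j=\frac1n\sum_i\Big[1_I(C_i)Te_j(C_i,Z_i)-\int_ITe_j(c,Z_i)\,Tf_m(c,Z_i)\,dc\Big].$$
We have $\mathbb EX_j=\langle e_j,f-f_m\rangle_T$. Moreover $\operatorname{Var}X_j\le K/n$, by $Tf\le K$ and (A.11). Bessel's inequality therefore gives
$$\mathbb E|X|^2\le K(m^{-2r-d}+m^d/n).$$
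The second step does not increase the error, and it makes the error bounded off $\mathcal E$. By (A.10),
$$\mathbb E\|\hat f-f\|^2\le K(m^{-2r}+m^{2d}/n),$$
which proves (i).

**Part (ii).** Now $\hat G=\mathrm{Id}$. Let $g$ be the indicator of $[t_0,t]$, with $t_0$ to the left of $\Theta'$. It suffices to consider bounded $t$. At level $j$, the function $g$ has a bounded number of nonzero wavelet coefficients, each of size $O(2^{-j/2})$. Hence
$$\|P_mg\|_{1/2}^2\le K\log m,\qquad\|g-P_mg\|^2\le K/m.$$
The functional $h\mapsto\langle g,h\rangle=\langle P_mg,h\rangle$ on $V_m$ therefore has a $\langle\cdot,\cdot\rangle_T$-representer $g^*$ with $\|g^*\|_T^2\le K\log m$.

The estimator equals $n^{-1}\sum_i1_I(C_i)Tg^*(C_i)$, so its variance is at most $K\log m/n$. Its bias is
$$\langle g^*,f-f_m\rangle_T-\langle g-P_mg,f\rangle=O\big(\sqrt{\log m/m}\big).$$
Taking $m\asymp n$ proves (ii).

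**Part (iii).** Choose concentric closed balls $B_0\subset\operatorname{int}B_1$ in the interior of $\Theta$, centered at $t$ in the setting of (ii). Let $f_0$ be a smooth density on $\Theta$ that is positive on $B_1$ and satisfies the bounds defining $\mathcal F_r$ with $M/2$ in place of $M$.

Consider densities $f_0+h_1$ and $f_0+h_2$, with $h_1,h_2$ supported in $B_0$ and $|h_i|\le f_0/2$. Put $h=h_1-h_2$. We claim that the chi-squared divergence between the corresponding laws of $(C,Z)$ satisfies, for every $N$,
$$\chi^2\le2\,\mathbb E\int\frac{(Th)^2}{Tf_0}\,dc\le K\|h\|_{-d/2}^2+K_N\|h\|_{-N}.\tag{A.12}$$

The first inequality is immediate. For the second, let $D$ be the set of $(c,z)$ such that $c$ is within a small distance $\kappa$ of some $c_j(z,B_0)$. Let $(c,z)\in D$. Since $\nabla_\theta c_j\ne0$, there is a ball in $B_1$, of radius bounded below, on which $u_j$ is positive and small. By (3.1), $Tf_0$ is bounded away from zero on $D$. The integral over $D$ is then bounded using (5.1).

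Off $D$, use $(Th)^2/Tf_0\le|Th|$. Choose a cutoff $\psi$ equal to one on $B_0$, with support close to $B_0$. For $(c,z)\notin D$, the function $\psi\,k(c,z,\cdot)$ is smooth, and by Assumption 3 its $H^N$ norm is integrable over the complement of $D$. This proves (A.12).

For the density, let $\psi$ be a nonzero smooth compactly supported function whose moments of order less than $N$ vanish, with $N\ge r+3d/2$. Place a number of order $m^d$ of disjointly supported functions $m^{d/2}\psi(m(\theta-\theta_i))$ in $B_0$. Add them to $f_0$ with coefficients $\pm\gamma$, where $\gamma=\gamma_0m^{-r-d/2}$. For small $\gamma_0$, all the resulting densities lie in $\mathcal F_r$. By (A.12), changing one sign gives
$$\chi^2\le K(\gamma^2m^{-d}+\gamma m^{-N})\le Km^{-2r-2d}.$$
With $m\asymp n^{1/(2r+2d)}$, Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $m^d\gamma^2\asymp n^{-r/(r+d)}$.

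For the distribution function, let $\psi$ be the $N$th derivative of a smooth compactly supported function, normalized so that $\int_{-\infty}^0\psi=1$. Put
$$h(\theta)=a\sum_{j=Q}^{2Q}2^j\psi(2^j(\theta-t)),\qquad Q=\lfloor\kappa\log_2n\rfloor,\quad a=(nQ)^{-1/2},$$
where $0<\kappa<1/(4r+4)$. Both $\sup|h|$ and $\|h\|_r$ tend to zero, so $f_0+h\in\mathcal F_r$ for large $n$. The Fourier transform of $h$ is bounded by
$$Ka\min\{(2^{-Q}|\xi|)^N,\ 1,\ 2^{2Q}/|\xi|\}.$$
Thus $\|h\|_{-1/2}^2\le Ka^2Q=K/n$. Also $\|h\|_{-N-1}\le Ka2^{-QN}\le K/n$ when $N$ is large. By (A.12), the chi-squared divergence between the two $n$-sample laws is bounded. Their distribution functions differ at $t$ by $a(Q+1)\asymp\sqrt{\log n/n}$. Le Cam's two-point bound completes the proof. ∎

### A.4 Proof of Theorem 4

Normalize $|\xi|=1$. The hypothesis holds on a small ball around $\theta_0$. Take $f_0$ as above, positive on that ball, and a nonzero smooth function $\psi$ supported in it. Put
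$$h=\gamma_0m^{-r-1}\,\xi'\nabla_\theta\big[\psi(\theta)\cos(m\xi'\theta)\big].$$
For small $\gamma_0$ and large $m$, we have $f_0+h\in\mathcal F_r$ and $\|h\|\asymp m^{-r}$.

We claim that $\mathbb E\int|Th|\,dc=O(m^{-N})$ for every $N$. For $k_0$, and for $c\notin I$, this follows by integration by parts in $\theta$ and Assumption 3.

For the $j$th singular term in (3.2), project $\xi$ onto the orthogonal complement of $\nabla_\theta c_j$ and rescale. This gives a smooth vector field $V$ with $V'\nabla_\theta c_j=0$ and $V'\xi=1$. Differentiation along $V$ annihilates $(u_j)_+^{-1/2}$ and multiplies $e^{\pm im\xi'\theta}$ by $\pm im$. Repeated integration by parts along $V$ proves the claim.

Take $m=n^{\kappa/(4r)}$. The total variation distance between the $n$-sample laws generated by $f_0$ and $f_0+h$ is $O(nm^{-N})$, which tends to zero for large $N$. The two-point bound shows that the minimax risk is at least a constant times $m^{-2r}=n^{-\kappa/2}$. ∎
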